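# Consistent Ranking of Large Language Models under Coupled Token Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled token generation lets several large language models answer a prompt with one random seed. It can change the ranking derived from their win-rates, and the new ranking has been proposed as the more genuine one. We test this proposal against a minimal requirement: a model whose score stochastically dominates another's on every prompt, strictly on some prompt, should be ranked higher.

We consider judges that score distinct responses independently on a finite scale, and any class of response distributions of affine dimension at least three. We characterize the shared-seed samplers for which *some* function of the win-rate table meets the requirement, for every number of models. If the class contains all fully supported distributions on at least four responses, their win margins must equal those of independent generation. No counterfactually stable sampler on this class admits a consistent rule for three models, even with deterministic scores.

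Two models behave differently. Weighted MinHash, whose worst-case agreement is optimal, never favors a dominated model. With next-token access only, $T$ generations limit a dominated model's advantage to $2\tau/T$, where $\tau$ is the probability that token-by-token coupling gives different responses. For long responses, this order is optimal among samplers with that budget whose agreement is bounded away from zero.

## 1 Introduction

Leaderboards rank large language models (LLMs) by asking a judge to compare their responses [2]. Since responses are random, the evaluator must decide how the randomness of one model relates to that of another. Corvelo Benz et al. [1] proposed to share it. They showed that sharing can save samples on benchmarks and that it can change rankings based on pairwise comparisons. They suggested that an advantage measured with independent samples may therefore be an artifact of luck. They left open how these conclusions depend on the sampler and on the rule that aggregates the comparisons.

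To choose between two protocols that disagree, we need a criterion that refers to neither. Suppose that, on every prompt and for every threshold, a model $m$ is at least as likely as $m'$ to reach a score above the threshold. Then every user who likes higher scores is at least as well served by $m$, and a ranking should reflect this.

A stylized example shows that coupled generation need not do so. On 45% of the prompts, $m$ always scores 20 and $m'$ always scores 1. On the other 55%, both models draw a first token $i$ uniformly from $\{1,\dots,20\}$ and then append a token of their own. The response of $m$ scores $i$. The response of $m'$ scores $i+1$, except that it scores 1 when $i=20$. On these prompts the two score distributions are identical. Under independent generation, $m$ has a win-rate of 72.5%, counting ties as half a win. Under coupled generation the first tokens coincide, and $m'$ wins 52.25% of all comparisons.

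One might hope that another sampler, or a better aggregation rule, removes this effect. We determine exactly when it does.

**Our contributions.** Our main result, Theorem 3, concerns arbitrary shared-seed samplers and arbitrary rules that map a table of win-rates to a ranking. Judges may be random, provided that they score distinct responses independently. On any class of distributions of affine dimension at least three, we characterize the samplers that admit consistent rules. Their margins, defined as wins minus losses, are determined by one scalar and one fixed reference measure.

If the class contains three models whose responses hardly overlap, the margins must be close to the independent ones, even between nearly identical models. If it contains all fully supported distributions, they must be equal. In the latter case every counterfactually stable sampler is excluded, already for three models and deterministic scores.

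We also find two settings in which coupling can change the margins without harm. For two models, weighted MinHash is consistent. For a sufficiently concentrated class of models, there is a consistent sampler whose margins are exactly transitive. Finally, we give matching bounds, up to constants, on how close to pairwise consistency a sampler with constant agreement can come on long responses with a given number of generations.

**Related work.** We build on the causal model of [1], which in turn builds on [3, 4]. The closest work is by Luo and Cheng [5]. They show that a coupled comparison can reverse the independent preference, and they estimate the independent win probability efficiently by comparing responses from different seeds. They take that probability as the target. Our results give a reason why it should be.

Conflicts between statewise comparisons and comparisons of distributions are classical. They appear in Hand's paradox [6] and in regret theory [7, 8], and our opening example is of this kind. Montes and Montes [9] study the question for particular copulas on a known score scale. In our setting, the coupling must be chosen without knowing how responses are ordered, and the aggregation rule is unrestricted.

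Weighted MinHash and its agreement guarantee are known [10–13]. Daliri et al. [14] showed that Gumbel-max agrees at least as often on every pair of distributions. We show that only MinHash respects dominance. The functional equation in the proof of Theorem 5 follows an idea used to characterize linear opinion pools [15].

## 2 A Causal Model for Coupled Comparisons

Let $\Omega$ be a finite set of $N$ responses. At a given prompt, an LLM is a distribution $p$ on $\Omega$. Let $\mathcal P$ be the class of distributions that may occur, and let $d(p,q)$ denote total variation distance.

A **sampler** consists of a random seed $U$ and a function $f$ such that $X_p=f(p,U)$ has law $p$ for every $p\in\mathcal P$. The model of [1] is the special case that builds $X_p$ token by token. We allow $f$ to inspect all of $p$. A sampler of single tokens is **counterfactually stable** [3] if
$$P(X_p=x,\ X_q=y)=0\quad\text{whenever } x\ne y \text{ and } q(x)/p(x)\ge q(y)/p(y).$$

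A **judge** gives each response $x$ a score $R(x)\in\{1,\dots,L\}$, for some $L\ge2$. Scores may be random, but they are independent of the seed and independent across distinct responses. A judge is thus described by the vectors $g_\ell(x)=P(R(x)\ge\ell)$, which can be any chain
$$\mathbf 1=g_1\ge g_2\ge\dots\ge g_L\ge g_{L+1}=0.$$
We say that $p$ **dominates** $q$ if $\langle p-q,g_\ell\rangle\ge0$ for $\ell=2,\dots,L$. It does so **strictly** if all these inequalities are strict.

The coupled **margin** is
$$M(p,q)=P(R(X_p)>R(X_q))-P(R(X_p)<R(X_q)).$$
For two fixed responses, the corresponding quantity is
$$a(x,y)=\sum_{\ell=1}^{L-1}\big[g_{\ell+1}(x)g_\ell(y)-g_\ell(x)g_{\ell+1}(y)\big].$$
Let $J$ be the matrix of the joint law of $(X_p,X_q)$, and let $F(p,q)=J-J^\top$. Then $F(p,q)\mathbf 1=p-q$, and
$$M(p,q)=\Phi(F(p,q)),\qquad\text{where}\quad \Phi(G)=\sum_{\ell=1}^{L-1}g_{\ell+1}^\top G\,g_\ell. \tag{1}$$
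The matrix $F$ depends only on the sampler, and the functional $\Phi$ only on the judge.

For vectors $u,v$, write $u\wedge v=uv^\top-vu^\top$ and
$$W(u,v)=\Phi(u\wedge v)=\sum_{x,y}u(x)v(y)a(x,y).$$
The margin under independent generation is $W(p,q)=W(p-q,q)$. Rearranging Eq. 1 gives
$$W(p-q,\nu)=\sum_{\ell=2}^{L}\langle p-q,g_\ell\rangle\,\langle\nu,\,g_{\ell-1}-g_{\ell+1}\rangle. \tag{2}$$
This is nonnegative when $p$ dominates $q$ and $\nu\ge0$. It is positive when the dominance is strict and $\nu$ is a probability distribution.

An **instance** with $n$ models is a finite set of prompts with positive weights summing to one. Each prompt has a judge and distributions $p_1,\dots,p_n\in\mathcal P$. Its **win-rate table** lists, for all $i,j$, the probability that model $i$ scores higher than model $j$ under coupled generation. Model $i$ is **better** than model $j$ if it dominates $j$ on every prompt and strictly dominates it on at least one.

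A **rule** is any function from win-rate tables to strict orderings of the models. It is **consistent** if, in every instance, it places each model above all those that it is better than. Rules include the ranking used in [1], a Bradley–Terry fit to the table, and every voting rule based on pairwise tallies. We use **average win-rate** for the rule that counts ties as half a win, which orders models by their total margin.

## 3 Evaluation of two models

We call a sampler **consistent for pairs** if $M(p,q)\ge0$ whenever $p$ dominates $q$. The following proposition, applied to $G=F(p,q)$, describes all such samplers. All proofs are in the Appendix.

**Proposition 1.** *Let $p\ne q$, and let $G$ be an antisymmetric matrix with $G\mathbf 1=p-q$. Then $\Phi(G)\ge0$ for every judge under which $p$ dominates $q$ if and only if*
$$G=(p-q)\wedge\nu\quad\text{for some probability distribution }\nu.$$

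In words, a consistent margin has the form $W(p,\nu)-W(q,\nu)$. It compares how the two models fare against an independent reference response, whose law may depend on the pair.

This leaves room for strong coupling. The seed of **weighted MinHash** is a sequence of independent uniform points $(Y_k,H_k)$ in $\Omega\times[0,1]$. The sampler returns the first $Y_k$ with $H_k\le p(Y_k)$. Two models agree with probability at least $(1-d)/(1+d)$, where $d=d(p,q)$. No sampler on all distributions has a better worst-case guarantee at $d=1/k$, for any integer $1\le k<N$ [13; 14, Theorem 2].

**Theorem 2.** *Weighted MinHash satisfies*
$$F(p,q)=(p-q)\wedge\frac{\max(p,q)}{1+d}.$$
*It is therefore consistent for pairs. Whenever $p$ dominates $q$,*
$$\frac{W(p,q)}{1+d}\le M(p,q)\le\frac{2\,W(p,q)}{1+d}.$$

Under dominance, the margin keeps its sign and changes by at most a factor of two. Meanwhile, the variance of a verdict is at most $2d$.

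Gumbel-max lacks this property even for single tokens. Let $p\propto(1,2,1,1,0)$ and $q\propto(0,1,1,2,1)$, with scores $(2,1,3,2,1)$. The score distributions are equal, yet $M(p,q)=-2/385$ (Appendix A.2).

## 4 Ranking more than two models

With more models, the references used by different pairs must fit together. This holds whichever rule is used to rank them.

**Theorem 3.** *Let the affine hull of $\mathcal P$ have dimension at least three. For any sampler, the following are equivalent.*

*(a) For every $n\ge2$, some rule for $n$ models is consistent.*

*(b) For every $n\ge2$, the average win-rate is consistent.*

*(c) $M(p,s)\ge M(q,s)$ for all $p,q,s\in\mathcal P$ and every judge under which $p$ dominates $q$.*

*(d) There are $\lambda\in\mathbb R$ and $\nu_0\in\mathbb R^\Omega$ such that each vector $\nu_s=\lambda s+\nu_0$ has total mass one and*
$$F(p,s)=(p-s)\wedge\nu_s\qquad\text{for all }p,s\in\mathcal P. \tag{3}$$
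*Moreover, for all $s$ and all $p\ne q$ in $\mathcal P$, the line $\nu_s+\mathbb R(p-q)$ contains a probability distribution.*

The theorem assumes no continuity or symmetry of the sampler or the rule, and $\mathcal P$ may be finite. Under Eq. 3, the average margin of model $i$ at a prompt is proportional to $W(p_i,\lambda\bar p+\nu_0)$ plus a term common to all models, where $\bar p$ is the mean of their distributions. A consistent coupled leaderboard therefore measures independent performance against one common reference, which may be a signed measure.

The proof has two parts. First, any violation of (c) can be turned into an instance whose table is invariant under a cyclic relabeling, although one model is better than the next. No rule can handle all relabelings of that instance. Second, Proposition 1 assigns a line of references to each pair of models, and (c) forces these lines to meet.

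The fixed reference $\nu_0$ must be small as soon as the class has some variety.

**Corollary 4.** *Assume Eq. 3. Suppose that $\Omega$ has a partition $A_1,A_2,A_3$ and that $\mathcal P$ contains $p_1,p_2,p_3$ with $p_i(A_i)\ge1-\varepsilon$, where $\varepsilon\le1/20$. Then, for all $p,q\in\mathcal P$ and all judges,*
$$|M(p,q)-W(p,q)|\le80\,\varepsilon\,d(p,q).$$
*If $N\ge4$ and $\mathcal P$ contains all fully supported distributions, then Eq. 3 forces $F(p,q)=p\wedge q$, and hence $M=W$.*

On the class of all fully supported distributions, a sampler thus either leaves every margin unchanged or cannot be ranked consistently.

The analysis of pairwise comparisons in [1] uses deterministic scores. On open classes, such scores and three models are enough to force Eq. 3.

**Theorem 5.** *Let $N\ge4$, and let $\mathcal P$ be a nonempty convex set of fully supported distributions that is open in the simplex. Suppose that some rule for three models is consistent on all instances whose judges are deterministic and have at most three scores. Then Eq. 3 holds, with each $\nu_s$ of total mass one.*

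**Corollary 6.** *Consider a counterfactually stable sampler on all fully supported distributions over at least four tokens. No rule for three models is consistent, even for single-token responses and deterministic judges with at most three scores.*

The obstruction is also quantitative. On large response sets, the smallest gap in quality that a three-model leaderboard can always resolve is proportional to the largest change in a margin.

**Proposition 7.** *Let $\mathcal P$ contain all distributions, and let $\eta$ be the supremum of $|M(p,q)-W(p,q)|$ over all pairs and judges. Consider instances with three models in which model $i$ is better than model $j$, and let $\Delta$ be their margin under independent generation.*

*(i) If $\Delta>2\eta$, the average win-rate places $i$ above $j$.*

*(ii) If $\eta>8/N$, every rule places $j$ above $i$ in some instance with $\Delta\ge(\eta-8/N)/60$.*

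On small classes, solutions of Eq. 3 with $\lambda=0$ do occur.

**Proposition 8.** *Let $|\mathcal P|\ge2$, and let $\underline p$ and $\overline p$ be the pointwise infimum and supremum of $\mathcal P$. Suppose that $\|\overline p-\underline p\|_1\le1$. Then there are a distribution $\nu$ and a sampler such that, for all $p,q\in\mathcal P$ and all judges,*
$$P(X_p\ne X_q)\le2d(p,q),\qquad M(p,q)=W(p,\nu)-W(q,\nu).$$

The assumption holds, for example, for $k$ distributions within distance $1/(2k)$ of one of them. The average win-rate is then consistent. In addition, every margin is a difference of two ratings, so no judge can produce a cycle.

## 5 Evaluation under a generation budget

Weighted MinHash, as defined above, uses $N$ proposals on average, which is prohibitive for long responses. We now ask how close to pairwise consistency a sampler can come when it may only query next-token distributions. Responses have at most $K$ tokens, so one generation costs at most $K$ queries.

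Fix any token-by-token coupling, such as that of [1]. Let $\tau(p,q)$ be the probability that it gives two models different responses. Consider the following sampler.

1. Run the token-by-token procedure with $T$ shared, independent seeds, obtaining $x_1,\dots,x_T$.
2. Return the $x_i$ that minimizes $H(i,x_i)$, where $H$ is a shared function with independent uniform values.

**Theorem 9.** *This sampler has exact marginals. Writing $\tau=\tau(p,q)$, the responses differ with probability at most $2\tau/(1+\tau)$. Whenever $p$ dominates $q$,*
$$M(p,q)\ \ge\ \frac{T-1}{2T}\,W(p,q)-\frac{2\tau}{T}.$$

Each provider can run this procedure without communicating with the others. No other use of the same budget does substantially better.

**Theorem 10.** *Let $T\ge1$ and $\tau,\alpha\in(0,1]$. Let $K$ be a multiple of four with $2^{K/4}\ge1000\,T/(\tau\alpha)^2$. Consider an algorithm whose only randomness is the shared seed and which samples exactly from every model on $\{0,1\}^K$ with at most $TK$ next-token queries in expectation. Suppose that it gives equal responses with probability at least $\alpha$ whenever $\tau(p,q)\le\tau$.*

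*Then there are models with $\tau(p,q)\le\tau$ and a deterministic judge with three scores such that the models have the same score distribution and*
$$M(p,q)\ge\frac{\tau\alpha^2}{40\,T}.$$
*If $\tau\le1/(5T)$ and $\alpha=1/2$, the assumption on equal responses can be dropped.*

Taking $\tau=1/(5T)$ shows that any such algorithm that is exactly consistent for pairs needs $T>2^{K/12}/50$.

## 6 Discussion and Limitations

**Model assumptions.** Our rules see the win-rate table averaged over prompts. We do not treat rules that inspect individual prompts or responses. The sampler is the same on all prompts and does not depend on which other models are being compared. Some assumption on the judge is needed for positive results, because scores that are correlated across responses can produce Hand's paradox even between two fixed responses.

**Practical considerations.** None of our results weakens the case for coupling when the goal is an expected score, since expected scores depend only on marginals. Nor do they say that consistent samplers must generate independently: Corollary 4 constrains only the antisymmetric part of the joint law. For general leaderboards, they support using shared randomness to estimate independent margins more cheaply, as in [5].

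**Evaluation.** Our results are worst-case statements, and we report no experiments. They do not tell us how often a dominated model wins with current LLMs and judges.

## 7 Conclusions

We have characterized the shared-seed samplers whose win-rates can be turned into rankings that respect stochastic dominance, for judges with independent scores and classes of affine dimension at least three. For two models, consistency is compatible with optimal worst-case agreement. For leaderboards that accept every fully supported model, it requires the margins of independent generation.

## References

[1] N. Corvelo Benz, S. Tsirtsis, E. Straitouri, I. Chatzi, A. Artola Velasco, S. Thejaswi and M. Gomez-Rodriguez. Evaluation of large language models via coupled token generation. AISTATS, 2026. arXiv:2502.01754.

[2] W.-L. Chiang et al. Chatbot Arena: An open platform for evaluating LLMs by human preference. ICML, 2024.

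[3] M. Oberst and D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. ICML, 2019.

[4] I. Chatzi, N. Corvelo Benz, E. Straitouri, S. Tsirtsis and M. Gomez-Rodriguez. Counterfactual token generation in large language models. CLeaR, 2025.

[5] D. Luo and W. Cheng. The cost of comparing coupled generators for LLM-as-a-judge evaluation. arXiv:2612.30229, 2026.

[6] D. J. Hand. On comparing two treatments. The American Statistician, 1992.

[7] J. Quiggin. Stochastic dominance in regret theory. Review of Economic Studies, 1990.

[8] S. Bikhchandani and U. Segal. Transitive regret. Theoretical Economics, 2011.

[9] I. Montes and S. Montes. Stochastic dominance and statistical preference for random variables coupled by an Archimedean copula or by the Fréchet–Hoeffding upper bound. Journal of Multivariate Analysis, 2016.

[10] A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

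[11] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. Journal of the ACM, 2002.

[12] T. Holenstein. Parallel repetition: Simplification and the no-signaling case. Theory of Computing, 2009.

[13] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest and M. Sudan. Optimality of correlated sampling strategies. Theory of Computing, 2020.

[14] M. Daliri, C. Musco and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.

[15] K. J. McConway. Marginalization and linear opinion pools. Journal of the American Statistical Association, 1981.

## Appendix A: Proofs

To *reverse* a judge is to replace each score $\ell$ by $L+1-\ell$. This negates all margins and preserves the probability of a tie.

### A.1 Proof of Proposition 1

Sufficiency is Eq. 2. For necessity, let $\delta=p-q$. Take vectors $u,v$ orthogonal to $\delta$, with entries of absolute value at most $1/6$. Consider the judge with $L=3$, $g_2=\frac23\mathbf 1+u$ and $g_3=\frac13\mathbf 1+v$. The two models have the same score distribution. Since $G\mathbf 1=\delta$, Eq. 1 gives $\Phi(G)=v^\top Gu$. Replacing $u$ by $-u$ shows that this is zero.

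Thus the antisymmetric form $G$ vanishes on $\delta^\perp\times\delta^\perp$. Choose $e$ with $\langle\delta,e\rangle=1$ and put $\nu=G^\top e$. The forms $G$ and $\delta\wedge\nu$ agree on $\delta^\perp\times\delta^\perp$ and on $\{e\}\times\delta^\perp$, so they are equal. From $G\mathbf 1=\delta$ we get $\langle\nu,\mathbf 1\rangle=1$.

We may add any multiple of $\delta$ to $\nu$. Suppose that no such vector is nonnegative. By Farkas' lemma, there is $w\ge0$ with $\langle w,\delta\rangle=0$ and $\langle w,\nu\rangle<0$. After adding a small multiple of $\mathbf 1$ and rescaling, we may assume $0<w\le1$. Take $L=3$, $g_2=w$ and $g_3=w\,\mathbf 1\{\delta>0\}$. Then $p$ dominates $q$, but Eq. 2 gives
$$\Phi(G)=\langle\delta,g_3\rangle\langle\nu,w\rangle<0,$$
a contradiction. ∎

### A.2 Proof of Theorem 2 and the Gumbel-max example

Let $u=(p-q)_+$ and $v=(q-p)_+$. Consider the first point accepted by either model. It is uniform on the region under $\max(p,q)$, which has area $1+d$. If only one model accepts it, the other obtains an independent sample from the later points. Hence
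$$(1+d)J=\operatorname{diag}(\min(p,q))+uq^\top+pv^\top.$$
Using $u=(p-q)+v$ and $\max(p,q)=p+v$, we obtain
$$(1+d)F(p,q)=u\wedge q+p\wedge v=(p-q)\wedge(q+v)=(p-q)\wedge\max(p,q).$$
Therefore $(1+d)M(p,q)=W(p,q)+W(p-q,v)$. Since $0\le v\le q$, Eq. 2 places the last term between $0$ and $W(p,q)$ under dominance. ∎

For Gumbel-max, $X_p=\arg\min_x E_x/p(x)$ with independent standard exponentials $E_x$. Let $\ell_x=q(x)/p(x)$. Substitute $E_x=p(x)ts$ and $E_y=q(y)s$, and integrate over $s$. For $\ell_x<\ell_y$, this gives $J_{yx}=0$ and
$$J_{xy}=p(x)q(y)\int_{\ell_x}^{\ell_y}\frac{dt}{Z(t)^2},\qquad Z(t)=\sum_z\max(tp(z),q(z)).$$
The formula is unchanged if $p$ and $q$ are scaled by the same factor. With the integer weights of the example, $Z(t)$ equals $t+5$, $3t+4$ and $4t+3$ on $[0,\frac12]$, $[\frac12,1]$ and $[1,2]$. So $J_{13}=\frac1{55}+\frac1{77}$ and $J_{34}=\frac2{77}$. Eq. 1 gives $M(p,q)=J_{34}-J_{13}=-2/385$.

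### A.3 Proof of Theorem 3

**(a) implies (c).** Suppose that $p$ dominates $q$ under some judge and that
$$h:=M(q,s)-M(p,s)>0.$$
Put $\gamma=M(p,q)$. We construct an instance in which model 1 is better than model 2 and the table is invariant under $i\mapsto i+1\pmod n$. Its cyclic relabelings all have the same table. A consistent rule would then place $i$ above $i+1$ for every $i$ modulo $n$, which is impossible.

We normalize the weights only at the end. Choose $p'\ne q'$ in $\mathcal P$. Let the *binary judge* give the higher of two scores exactly to the responses with $p'(x)>q'(x)$. Under this judge, $p'$ strictly dominates $q'$, with margin $c=d(p',q')>0$. We start with two prompts.

- **Prompt I:** model 1 uses $p$, model 2 uses $q$, and the others use $s$, under the given judge.
- **Prompt II:** model 1 uses $p'$ and the others use $q'$, under the binary judge.

Prompt II will have positive weight. On every further prompt, models 1 and 2 will have the same score distribution. So model 1 will be better than model 2.

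*Margins when $\gamma<0$.* Take any $n\ge2$ and replace $s$ by $q$ in Prompt I. With weights $c$ and $-\gamma$ on the two prompts, all margins vanish.

*Margins when $\gamma\ge0$.* Choose an integer $n>2+2\gamma/h$ and let $t=((n-2)h-2\gamma)/n>0$. Give the two prompts weights $1$ and $t/c$. The resulting margins satisfy
$$M_{12}=\gamma+t,\qquad M_{1k}-M_{2k}=t-h\quad(k\ge3).$$
Define a cyclically invariant matrix by
$$M^*_{i,i+j}=\gamma+t-(j-1)(h-t),\qquad 1\le j\le n-1,$$
with zero diagonal. It is antisymmetric because $(n-2)(h-t)=2(\gamma+t)$. It satisfies the same two relations as $M$. Hence $M^*-M$ is an antisymmetric matrix on the blocks $\{1,2\},\{3\},\dots,\{n\}$.

We realize this difference with prompts that give one distribution to each block. Let $E_{ij}$ be the block matrix with $1$ at $(i,j)$, $-1$ at $(j,i)$ and zeros elsewhere, and let $S_i=\sum_{k\ne i}E_{ik}$.

- Giving block $i$ the distribution $p'$ and the rest $q'$, under the binary judge, contributes $cS_i$.
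- Giving block $i$ the distribution $p$, block $j$ the distribution $q$ and the rest $s$, under the given judge, contributes
$$M(p,s)S_i+M(q,s)S_j+(\gamma+h)E_{ij}.$$

Since $\gamma+h>0$, these matrices span all antisymmetric block matrices. Reversing judges supplies negative coefficients. We can therefore make the margins equal to $M^*$.

*Ties.* In both cases, it remains to equalize the weighted probabilities $D_{ij}$ that models $i$ and $j$ do not tie. For $S\subseteq\{1,\dots,n\}$, define a *neutral prompt* on which the models in $S$ use $p'$, the others use $q'$, and every response is scored by an independent fair coin. This prompt has zero margins and gives all models the same score distribution. It contributes $\kappa\chi_S$ to $D$, where $\chi_S$ indicates the pairs separated by $S$ and $\kappa=P(X_{p'}\ne X_{q'})/2>0$.

The vectors $\chi_S$ span all vectors indexed by pairs, since $\chi_{\{i\}}+\chi_{\{j\}}-\chi_{\{i,j\}}$ is twice the indicator of $\{i,j\}$. Their sum over all $S$ is a constant vector. Write $-D$ as a linear combination of them, and add a large enough multiple of their sum to make every coefficient positive. The corresponding neutral prompts make $D$ constant. The win-rates $(M_{ij}+D_{ij})/2$ are now cyclically invariant.

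**(c) implies (d).** Fix $s$. For $p\ne q$, the matrix $F(p,s)-F(q,s)$ is antisymmetric with row sums $p-q$. By Proposition 1,
$$F(p,s)-F(q,s)=(p-q)\wedge\mu \tag{4}$$
for a probability distribution $\mu$ depending on $p,q,s$. Taking $q=s$ shows that, for $p\ne s$, the set
$$\mathcal L_p=\{\nu:\ F(p,s)=(p-s)\wedge\nu\}$$
is a line with direction $p-s$, consisting of vectors of mass one.

Suppose that $u=p-s$ and $v=q-s$ are linearly independent. For $\nu\in\mathcal L_p$ and $\nu'\in\mathcal L_q$, Eq. 4 reads
$$u\wedge(\nu-\mu)=v\wedge(\nu'-\mu).$$
Taking exterior products with $v$ and with $u$ shows that both $\nu-\mu$ and $\nu'-\mu$ lie in the span of $u$ and $v$. So does $\nu-\nu'$, and therefore $\mathcal L_p$ and $\mathcal L_q$ intersect.

Three pairwise intersecting lines with linearly independent directions have a common point, since otherwise they would be coplanar. The dimension assumption provides three such lines. Call their common point $\nu_s$. The direction of any other $\mathcal L_p$ forms a linearly independent triple with some two of the three directions. Thus $\mathcal L_p$ also passes through $\nu_s$, and $F(p,s)=(p-s)\wedge\nu_s$ for all $p$.

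Now let $s$ vary. Since $F(p,s)=-F(s,p)$, we have $(p-s)\wedge(\nu_p-\nu_s)=0$. Hence $\nu_p-\nu_s=\lambda_{ps}(p-s)$ for some scalar $\lambda_{ps}$. Summing around a noncollinear triple shows that its three scalars coincide. Two pairs that share a point and lie on one line can both be compared with a point off that line, so their scalars also coincide. All the scalars therefore equal one number $\lambda$, and $\nu_s=\lambda s+\nu_0$.

Finally, Eq. 4 gives $(p-q)\wedge(\mu-\nu_s)=0$. So the distribution $\mu$ lies on the line $\nu_s+\mathbb R(p-q)$.

**(d) implies (b), and (b) implies (a).** Suppose that model $i$ is better than model $j$. At each prompt and for each $k\in\{1,\dots,n\}$, condition (d) gives a probability distribution $\mu$ with
$$M(p_i,p_k)-M(p_j,p_k)=W(p_i-p_j,\mu).$$
By Eq. 2, this is nonnegative, and it is positive on a prompt with strict dominance. Summing over $k$ and over prompts proves (b). Clearly (b) implies (a). ∎

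### A.4 Proof of Corollary 4

Let $z=\|\nu_0\|_1$, so that $|1-\lambda|\le z$. Put $\delta=p_1-p_2$ and $\nu=\lambda p_2+\nu_0$. For $y\in A_3$,
$$\sum_{x\in A_1}F(p_1,p_2)_{xy}=\delta(A_1)\nu(y)-\nu(A_1)\delta(y).$$
The absolute values of the left side sum over $A_3$ to at most $p_1(A_3)+p_2(A_3)\le2\varepsilon$. We also have
$$\delta(A_1)\ge1-2\varepsilon,\qquad \sum_{y\in A_3}|\delta(y)|\le2\varepsilon,\qquad |\nu(A_1)|\le z+(1+z)\varepsilon.$$
It follows that
$$\sum_{y\in A_3}|\nu_0(y)|\le\frac{2\varepsilon(1+z)(1+\varepsilon)}{1-2\varepsilon}+(1+z)\varepsilon=\frac{3\varepsilon(1+z)}{1-2\varepsilon}.$$
The same bound holds on $A_1$ and $A_2$. Thus $z\le10\varepsilon(1+z)$, and so $z\le20\varepsilon$. Since $|a|\le1$,
$$|M(p,q)-W(p,q)|=|W(p-q,(\lambda-1)q+\nu_0)|\le2d(p,q)\cdot2z\le80\varepsilon\,d(p,q).$$
If $\mathcal P$ contains all fully supported distributions, $\varepsilon$ can be arbitrarily small. Then $\nu_0=0$ and $\lambda=1$. ∎

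### A.5 Proof of Theorem 5

We first claim that $M(p,s)=M(q,s)$ whenever $p$ and $q$ have the same score distribution under a deterministic judge with at most three scores. Suppose not. Reversing the judge if necessary, we have either $\gamma<0$, or $\gamma=0$ and $h>0$, in the notation of A.3. In both cases the construction there works with $n=3$.

Only its neutral prompts use random scores. Replace each by two equally weighted prompts that use $p$ and $q$, one under the present judge and one under its reversal. Their margins cancel, and all models have the same score distribution on each. The probability that $X_p$ and $X_q$ get different scores is positive, because $M(p,s)\ne M(q,s)$. The construction thus goes through with deterministic judges, which contradicts the hypothesis and proves the claim.

Fix $s$. For disjoint sets $A,B$, give score 3 on $A$, score 2 on $B$ and score 1 elsewhere. Eq. 1 becomes
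$$M(p,s)=(p-s)(A\cup B)+\sum_{x\in A,\ y\in B}F(p,s)_{xy}.$$
By the claim, the last sum depends on $p$ only through $p(A)$ and $p(B)$. In particular, $F(p,s)_{xy}=f_{xy}(p_x,p_y)$ for a bounded function $f_{xy}$, where $p_x=p(x)$.

For distinct $x,y,z$, the coordinates $p_x,p_y,p_z$ vary freely in a small box around any point of $\mathcal P$, since $N\ge4$. Taking $A=\{x\}$ and $B=\{y,z\}$ gives, for small $t$,
$$f_{xy}(p_x,p_y+t)-f_{xy}(p_x,p_y)=f_{xz}(p_x,p_z+t)-f_{xz}(p_x,p_z).$$
The common value depends only on $p_x$ and $t$. As a function of $t$, it is locally additive and bounded, hence linear. So $f_{xy}$ is locally affine in $p_y$, with a slope that does not depend on $y$. By antisymmetry it is also locally affine in $p_x$.

The slope in $p_y$ therefore has the form $c_xp_x+b_x$. The coefficient of $p_xp_y$ changes sign when $x$ and $y$ are exchanged, so $c_x=-c_y$ for all $x\ne y$. Hence every $c_x$ is zero, and locally
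$$f_{xy}(p_x,p_y)=b_xp_y-b_yp_x+\text{constant}.$$
A locally affine function on a connected open set is affine. Since $F(s,s)=0$, we get $F(p,s)=(p-s)\wedge\nu_s$ with $\nu_s=-b$. Row sums show that $\nu_s$ has mass one. The argument in A.3 that lets $s$ vary now gives $\nu_s=\lambda s+\nu_0$. ∎

### A.6 Proof of Corollary 6

By Theorem 5 and Corollary 4, a consistent rule would force $F(p,q)=p\wedge q$ for all $p,q$. Choose $p,q,x$ so that $q(x)/p(x)$ lies strictly between the smallest and largest values of $q/p$. Let $u=p/p(x)$ and $v=q/q(x)$, and put
$$\sigma_-=\sum_y\min(u_y,v_y),\qquad \sigma_+=\sum_y\max(u_y,v_y).$$

By stability, at most one of $J_{xy}$ and $J_{yx}$ is nonzero for each $y\ne x$. Hence $J_{xy}=(p(x)q(y)-q(x)p(y))_+$, and the row sum gives $J_{xx}=p(x)q(x)\sigma_-$.

Now let $r=\max(u,v)/\sigma_+$. Both $p/r$ and $q/r$ are maximal at $x$. By stability, $X_r=x$ implies $X_p=X_q=x$ almost surely. Hence $J_{xx}\ge r(x)=1/\sigma_+$, that is,
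$$\sigma_-\sigma_+\ge\|u\|_1\|v\|_1.$$
However, $\sigma_-+\sigma_+=\|u\|_1+\|v\|_1$, and the choice of $x$ gives $\sigma_-<\min(\|u\|_1,\|v\|_1)$. These imply the opposite strict inequality. ∎

### A.7 Proof of Proposition 7

(i) Let $k$ be the third model. The total margins of $i$ and $j$ differ by $2M_{ij}+M_{ik}-M_{jk}$. By Eq. 2, this is at least $2\Delta-4\eta$.

(ii) For any $\eta'\in(8/N,\eta)$, choose $p,s$ and a judge with $W(p,s)-M(p,s)\ge\eta'$. Pick $x^*$ with $p(x^*)+s(x^*)\le2/N$. Replace the score distribution of $x^*$ by that of a draw from $p$ conditioned to differ from $x^*$. This changes each of $M(p,s)$ and $W(p,s)$ by at most $4/N$.

Let $q$ be the point mass at $x^*$. It now has the same score distribution as $p$, and its response is independent of every other response. Thus $M(p,q)=0$ and $M(q,s)=W(p,s)$. In the notation of A.3, $\gamma=0$ and $h\ge\eta'-8/N$.

Run that construction with $n=3$ and with point masses $p',q'$, so that $c=1$ and $\kappa=1/2$. Prompts I and II have weights $1$ and $t=h/3\le2/3$. The remaining margin $t-M(q,s)$ between the blocks $\{1,2\}$ and $\{3\}$ is supplied by one binary prompt of weight at most $5/3$. At this point,
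$$D_{12}+D_{13}+D_{23}\le3+\tfrac43+\tfrac{10}3=\tfrac{23}3.$$
For each $\{i,j,k\}=\{1,2,3\}$, add the neutral prompt with $S=\{k\}$ and weight $2D_{ij}$. This equalizes the ties. The total weight is at most $56/3$, so $\Delta\ge h/56$. Every rule fails on one of the three cyclic relabelings. Taking $\eta'$ close enough to $\eta$ proves the claim. ∎

### A.8 Proof of Proposition 8

Since $|\mathcal P|\ge2$, we have $\|\overline p\|_1>1$, so $\underline p\ne0$. Let $\nu=\underline p/\|\underline p\|_1$.

The seed contains a draw $Z\sim\nu$. Independently, with probability $\|\overline p-\underline p\|_1$, it also contains a uniform point $(Y,H)$ from the region $\underline p(Y)<H\le\overline p(Y)$. Model $p$ returns $Y$ if this point is present and $H\le p(Y)$. Otherwise it returns $Z$. Its output has law $(p-\underline p)+\|\underline p\|_1\nu=p$.

Two models can differ only if exactly one accepts the point, which has probability $2d(p,q)$. Up to a diagonal matrix, their joint law is
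$$(p-q)_+\nu^\top+\nu\,(q-p)_+^\top.$$
Hence $F(p,q)=(p-q)\wedge\nu$. ∎

### A.9 Proof of Theorem 9

For a single model, the selected index is uniform and independent of the candidates, so the marginal is exact.

Let $(X_i,Y_i)$ be the candidates of the two models. Let $B=\{i:X_i\ne Y_i\}$ and $k=|B|$, which is binomial with parameters $T$ and $\tau$. The two models hash $T+k$ distinct items, of which $T-k$ are common. They agree if the smallest hash belongs to a common item. So they differ with probability at most $E[2k/(T+k)]\le2\tau/(1+\tau)$, by Jensen's inequality.

If the smallest hash belongs to only one model, the other model's index is uniform. Therefore
$$M(p,q)=E\Big[\frac1{T(T+k)}\sum_{i\in B}\sum_{j=1}^T\big(a(X_i,Y_j)+a(X_j,Y_i)\big)\Big].$$
The terms with $j=i$ contribute at least $-2E[k]/T^2=-2\tau/T$.

We may assume $\tau>0$. Let $u$ and $v$ be the laws of $X_i$ and $Y_i$ given $i\in B$. Let $\mu$ be their common law given $i\notin B$, chosen arbitrarily if $\tau=1$. Then $\delta:=p-q=\tau(u-v)$ and $q=(1-\tau)\mu+\tau v$.

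Given $B$, different indices are independent. A term with $j\notin B$ thus has mean $W(\delta,\mu)/\tau$, and a term with $j\in B\setminus\{i\}$ has mean $2W(\delta,v)/\tau$. Both are nonnegative by Eq. 2. Using $T+k\le2T$, these terms contribute at least
$$\frac{E[k(T-k)]\,W(\delta,\mu)+2E[k(k-1)]\,W(\delta,v)}{2T^2\tau}\ \ge\ \frac{T-1}{2T}\,W(\delta,q).$$
Since $W(\delta,q)=W(p,q)$, the result follows. ∎

### A.10 Proof of Theorem 10

**The models.** Let $b=2^{K/4}$. A response consists of a tag $i$ of $K/4$ bits, a password of $K/2$ bits and an ending of $K/4$ bits. Draw one uniform password for each tag, independently. For a vector of endings $e=(e_1,\dots,e_b)$, the model $p_e$ draws a uniform tag $i$ and then writes its password and $e_i$. After any prefix of probability zero, the next token is uniform. Then $\tau(p_e,p_{e'})$ is the fraction of coordinates in which $e$ and $e'$ differ.

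Take $e$ uniformly at random, and let $I(e)$ be the tag that the algorithm returns. Say that it *reads* $e_i$ if it queries a prefix containing tag $i$ and its full password. Let $Q_i(e)$ indicate that it reads $e_i$ or returns tag $i$. Until $e_i$ is read, the run does not depend on $e_i$. Hence $Q_i$ does not depend on $e_i$.

**Few endings are read.** At each query, reveal the relevant password up to and including the first position at which the query departs from it or has ended. This determines the answer, given $e$. Unrevealed bits remain uniform, so each query reveals at most two new bits in expectation. Reading an ending requires all $K/2$ bits of its password to be revealed. At most $4T$ endings are therefore read in expectation, and
$$\sum_iE\,Q_i\le4T+1\le5T. \tag{5}$$

**The same tag is often returned with different endings.** Let $\theta=\tau/2$. Obtain $e'$ from $e$ by resampling each coordinate independently with probability $\theta$. Obtain $e''$ in the same way with probability $1-\sqrt{1-\theta}\le\theta$. By Chebyshev's inequality, each of them differs from $e$ in more than $\tau b$ coordinates with probability at most $2/(\tau b)\le0.002$. Hence
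$$A:=P(I(e)=I(e''))\ge0.998\,\alpha.$$
If $\tau\le1/(5T)$, we have $A\ge1-4T\theta\ge1/2$ without the assumption on equal responses. Indeed, the two runs coincide unless some ending that is read is resampled.

For fixed passwords and seed, let $\mathcal N$ be the operator $(\mathcal N\phi)(e)=E[\phi(e'')\mid e]$. It is self-adjoint, and $\mathcal N^2$ is the corresponding operator for $e'$. Let $G_i$ be the average of $\mathbf 1\{I(e)=i\}$ over $e_i$. Since $\mathcal NQ_i$ does not depend on $e_i$,
$$E[Q_i\,\mathcal NG_i]=P(I(e)=i,\ Q_i(e'')=1)\ge P(I(e)=I(e'')=i).$$
Summing over $i$ and applying the Cauchy–Schwarz inequality with Eq. 5 gives
$$\sum_iE[(\mathcal NG_i)^2]\ge\frac{A^2}{5T}.$$

The probability that coordinate $i$ is resampled in $e'$ and $I(e)=I(e')=i$ equals $\theta\,E[(\mathcal NG_i)^2]$. The probability that coordinate $I(e)$ is resampled to its old value is $\theta/b$.

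For fixed passwords, $e$ and $e'$, let $B=\{i:e_i\ne e'_i\}$, and let $\pi$ be the probability over the seed that $I(e)=I(e')\in B$. We have shown that $E\pi\ge\theta A^2/(5T)-\theta/b$. After discarding the event $|B|>\tau b$, we can fix passwords, $e$ and $e'$ with $|B|\le\tau b$ and
$$\pi\ge\frac{\tau A^2}{10T}-\frac{\tau}{2b}-\frac2{\tau b}. \tag{6}$$
The returned tag is uniform, so $\pi\le|B|/b$. With Eq. 6 and the assumption on $b$, this gives $|B|\ge3$.

**The judge.** Let $k=\lfloor|B|/3\rfloor$. Choose uniformly at random $3k$ tags of $B$ and colors $c_i\in\{0,1,2\}$ for them, with each color used $k$ times. We define two judges, indexed by $\pm$, with scores in $\{0,1,2\}$. For a colored tag $i$, the response of $p_e$ scores $c_i$ and the response of $p_{e'}$ scores $c_i\pm1\bmod3$. All other responses score 0. Under either judge, the two models have the same score distribution.

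Let $M^\pm$ be the margins, and consider the contribution of a pair of returned tags $(i,j)$ to $(M^--M^+)/2$. It is zero if $j$ is uncolored. Otherwise it is $\varphi(r,c_j)$, where $r$ is the first model's score and
$$\varphi(r,c)=\tfrac12\big[\operatorname{sign}\big(r-((c-1)\bmod3)\big)-\operatorname{sign}\big(r-((c+1)\bmod3)\big)\big].$$
We have $\sum_c\varphi(r,c)=0$ and $\varphi(c,c)=\mathbf 1\{c=1\}$. Averaged over the coloring, the contribution is therefore:

- $k/|B|$ if $i=j\in B$;
- $-k/(|B|(|B|-1))$ if $i$ and $j$ are distinct elements of $B$;
- zero otherwise.

The second case has probability at most $|B|/b$. Using $\pi\le|B|/b$ again, some coloring and sign satisfy
$$|M^\pm|\ \ge\ \frac{k\pi}{|B|}-\frac{k}{b(|B|-1)}\ \ge\ \frac\pi3-\frac2b\ \ge\ \frac{\tau A^2}{30T}-\frac3{\tau b}\ \ge\ \frac{\tau\alpha^2}{40T}.$$
The third inequality is Eq. 6, and the last uses $b\ge1000T/(\tau\alpha)^2$. Exchanging the two models if necessary completes the proof. ∎
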